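# An Exponential Rank Barrier for the Modified Alternating Linear Scheme in the Tensor Train Format

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified alternating linear scheme (MALS, or two-site DMRG) adapts the ranks of a tensor train (TT) by truncated singular value decompositions. Holtz, Rohwedder, and Schneider [*SIAM J. Sci. Comput.*, 34 (2012), pp. A683–A713] observed that its iterates can have much larger ranks than the solution, and they asked for a rigorous way of preventing this. We show that no rule for choosing the truncation ranks can do so in general. We construct real symmetric positive definite systems of order $d$ with fixed mode sizes, fixed operator rank, condition number arbitrarily close to 1, and a solution of TT rank 2. From every rank-one initial guess for which the first step does not break down, MALS with a sufficiently small tolerance finds the exact solution within $d/2+3$ half sweeps. However the truncation ranks are chosen, the relative error stays at least $1/\sqrt2$ until a rank exponential in $d$ has been used. The same holds for an eigenvalue problem with constant spectral gap, for almost every rank-one initial guess. For linear systems close to the identity, we also determine the worst-case intermediate rank in terms of the operator rank and the tolerance, up to a constant factor in the exponent. All results concern exact arithmetic, exactly solved micro-problems, and MALS without basis enrichment.

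**Key words.** tensor train, alternating linear scheme, density matrix renormalization group, rank adaptation, lower bounds, linear systems, eigenvalue problem

**AMS subject classifications.** 15A69, 65F10, 65F15, 65K10

## 1. Introduction

The tensor train (TT) format [16] stores a tensor of order $d$, mode size $n$, and rank $r$ in $O(dnr^2)$ numbers. A high-dimensional equation whose solution has small TT rank therefore has a cheap answer. Whether an iterative method finds that answer cheaply depends on the ranks of all its iterates.

Holtz, Rohwedder, and Schneider [13] developed two such methods. The alternating linear scheme (ALS) works with prescribed ranks. Its modification MALS, which corresponds to the two-site DMRG algorithm [19], optimizes two neighboring components and then chooses the rank between them, most simply by a truncated singular value decomposition (SVD). For the identity operator, this rank never exceeds that of the solution. For other operators, the experiments in [13, section 6.3] show ranks that become very large and fall again near the solution. The authors propose heuristic remedies and ask for a rigorous strategy of rank capping.

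Later work has controlled ranks by other algorithms. Bounds in terms of the best approximation ranks of the solution are available for global iterations with recompression or soft thresholding [2, 4], and recently for eigenvalue solvers [3]. For alternating methods, local convergence at fixed rank is known under regularity assumptions [17]. It is also known that these methods can stall (cf. the discussion of [13, Lemma 3.4]), which motivates enriching their bases [7, 20]. Polynomial approximation gives upper bounds for the ranks of solutions [10, 15].

The negative results closest to ours are of a different kind. Those in [9, 18] concern the computational hardness of optimization over tensor trains, and [6] exhibits rank inflation in time stepping for matrix differential equations. We know of no earlier lower bound for the ranks that MALS must pass through on a problem that it does solve.

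We prove such a bound for problems that are easy by the usual measures. The system matrix has bounded TT rank and is arbitrarily close to the identity, and the solution has rank 2. With interior mode size $6b+8$, every successful run from rank one uses a rank of at least $b^{d/2-1}$. For large $b$, this is nearly the largest possible exponential rate. The bound applies to every sequence of truncation ranks, including one chosen with knowledge of the solution. A short upper bound shows that the dependence on the tolerance is of the right order as well.

The construction borrows several devices. Encoding a computation in a symmetric operator goes back to Feynman [8]. Heads that move along a line of sites are used in [1, 18], and they create large ranks in [11, 14]. We also use the fact that a product of two antisymmetric matrices has zero expectation in every real product state; see, e.g., [5]. The main work here is to follow the nonlinear MALS iteration through all possible truncations.

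The paper is organized as follows. Section 2 fixes the algorithm and states the upper and lower bounds. Section 3 constructs the example. Section 4 describes the solutions of the micro-problems and the order of their singular values. Section 5 proves that large ranks are necessary and that MALS succeeds when they are allowed.

## 2. MALS, rank selection, and the main result

We first describe MALS in terms of subspaces (sections 2.1 and 2.2). We then bound its ranks from above (section 2.3) and from below (section 2.4).

### 2.1. Notation and problems

We work in $\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_d}$ with the Euclidean norm and the induced operator norm. *Bond* $i$ separates the sites $1,\dots,i$ from the sites $i+1,\dots,d$. The corresponding unfolding of a tensor $U$ is $U^{(i)}$, and the TT rank of $U$ is $\max_i\operatorname{rank}U^{(i)}$. An operator has TT rank at most $R$ if, across each bond, it is a sum of $R$ Kronecker products. See [12] for background.

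We consider the two problems of [13]. The first is a linear system $AU=B$ with $A$ symmetric positive definite, for which $\frac12\langle AU,U\rangle-\langle B,U\rangle$ is minimized. The second is the minimization of the Rayleigh quotient of a symmetric operator $H$.

### 2.2. The algorithm

MALS stores a left space $\mathcal L_j$ and a right space $\mathcal R_j$ at each bond. Initially, these are the column and row spaces of the $j$th unfolding of the initial guess, and $\mathcal L_0=\mathcal R_d=\mathbb R$. The *micro-step* at bond $i$ does the following.

1. Compute the minimizer $W$ over
$$V=\mathcal L_{i-1}\otimes\mathbb R^{n_i}\otimes\mathbb R^{n_{i+1}}\otimes\mathcal R_{i+1}.$$
2. Choose $r$ with $1\le r\le\operatorname{rank}W^{(i)}$. The new *iterate* $U$ is given by an SVD of $W^{(i)}$ truncated to rank $r$.
3. Replace $\mathcal L_i$ and $\mathcal R_i$ by the column and row spaces of $U^{(i)}$.

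The half sweeps visit the bonds $1,\dots,d-1$, then $d-2,\dots,1$, then $2,\dots,d-1$, and so on. This is variant (a) of [13, section 3.2], with $V$ the range of the two-component retraction operator. We write $P$ for the orthogonal projector onto $V$. Each iterate lies in the space $V$ of the next step.

The *tolerance rule* with parameter $\tau\in[0,1)$ chooses the smallest $r$ such that
$$\|W-U\|\le\tau\|W\|\qquad\text{and}\qquad\sigma_r>\sigma_{r+1},$$
where the $\sigma_j$ are the singular values of $W^{(i)}$, continued by zeros. The second condition makes the truncation unique. For $\tau=0$, nothing is discarded.

### 2.3. Upper bounds

Part (b) below applies the polynomial approximation argument of [15] to the micro-problems.

**Lemma 2.1.** *Let $A$ be symmetric positive definite with TT rank at most $R$, and let $U_*=A^{-1}B$ have TT rank at most $r_*$.*

(a) *If $R=1$, then $\operatorname{rank}W^{(i)}\le r_*$ in every micro-step.*

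(b) *If $R\ge2$, $\|A-I\|\le\varepsilon$, and $\varepsilon,\tau\in(0,1)$, then the tolerance rule chooses $r\le4r_*R^k$, where $k=\lceil\log(\tau/2)/\log\varepsilon\rceil$.*

*Proof.* Across bond $i$, the projector $P$ is a single Kronecker product. If $A$ is one as well, then so is the $A$-orthogonal projector onto $V$. This projector maps $U_*$ to $W$, which proves (a).

For (b), put $K=P-PAP$. Then $\|K\|\le\varepsilon$ and $W=PB+KW$. Hence $X=\sum_{j<k}K^jPB$ satisfies $\|W-X\|\le\frac\tau2\|W\|$. Since $X$ is a linear combination of the tensors $(PAP)^jPAU_*$ with $j<k$, its rank at bond $i$ is at most $r_0=2r_*R^k$.

If $\sigma_r>\sigma_{r+1}$ for some $r\in[r_0,2r_0]$, we are done. Otherwise, $\sigma_{r_0}=\dots=\sigma_{2r_0+1}$. Discarding all singular values of at most this size then gives a squared error of at most $2\sum_{j>r_0}\sigma_j^2\le\tau^2\|W\|^2$, so the rule chooses $r<r_0$. ∎

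### 2.4. The rank barrier

**Theorem 2.2.** *Let $b,m\ge2$ be integers, let $0<\varepsilon\le1/100$, and put*
$$d=2m+2,\qquad n_2=\dots=n_{d-1}=6b+8,\qquad n_1=n_d=12b+16.$$
*There are a tensor $B$ of TT rank 2 with $\|B\|^2=2$ and a symmetric operator $E$ with $\|E\|\le\varepsilon$ and $EB=0$ such that*
$$A=I-E\qquad\text{and}\qquad H=3I-BB^T-E$$
*have TT rank at most $24b+54$ and the following holds. Apply MALS to $AU=B$, or to the smallest eigenvalue of $H$, from any rank-one initial guess with $PB\ne0$ in the first micro-step.*

(a) *Let the truncation ranks be chosen arbitrarily. If an iterate makes an angle smaller than $\pi/4$ with the line spanned by $B$, then some earlier iterate has TT rank at least $b^m$.*

(b) *With the tolerance rule and any $0\le\tau\le(10^{-6}\varepsilon)^{m+2}$, MALS reaches the exact solution within $m+4$ half sweeps.*

*Remark.* Both problems are solved by $B$. The smallest eigenvalue of $H$ is 1, and the others lie in $[3-\varepsilon,3+\varepsilon]$. The condition $PB\neq0$ excludes only a null set of initial guesses. For the linear system, it excludes exactly those for which the first step returns $W=0$. A few Richardson steps solve this system accurately with ranks independent of $d$, so the large ranks are caused by the method.

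No tensor of the given size has rank above $2n^{d/2}$, where $n=6b+8$. The required rank $b^{d/2-1}$ equals $n^{(1/2-o(1))d}$ as $b,d\to\infty$. The example is also extremal with respect to the tolerance.

**Corollary 2.3.** *Let $R\ge102$, $0<\varepsilon\le1/100$, and $0<\tau\le(10^{-6}\varepsilon)^4$. Consider all symmetric systems, of any order and mode sizes, with $\|A-I\|\le\varepsilon$, operator TT rank at most $R$, and solution TT rank at most 2. Let $r_{\max}$ be the largest rank chosen by the tolerance rule on such a system from a rank-one initial guess. Then*
$$\Big\lfloor\frac{R-54}{24}\Big\rfloor^{\lfloor\log\tau/\log(10^{-6}\varepsilon)\rfloor-2}\le r_{\max}\le8R^{\lceil\log(\tau/2)/\log\varepsilon\rceil}.$$
*In particular, $\log r_{\max}$ and $\log R\cdot\log\tau/\log\varepsilon$ agree up to absolute constant factors. Their quotient tends to 1 as $R\to\infty$, $\varepsilon\to0$, and $\log\tau/\log\varepsilon\to\infty$.*

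*Proof.* Use Lemma 2.1(b), and both parts of Theorem 2.2 with the largest admissible $b$ and $m$. ∎

## 3. Construction of the example

The solution is a sum of two elementary tensors that differ only at the two ends. MALS finds one of them in its first half sweep and cannot reach the other by a single local step. The operator provides a detour through a tree of palindromes. Only one branch leads to the missing term, and its singular values are smaller than those of $b^m$ other branches.

### 3.1. A tree of words

Let $D=\{-b,\dots,b\}$ be the set of *digits*. The alphabet $\Sigma$ consists of the digits, three letters $\square,\#,\circ$, and the *heads* $\blacktriangleleft,\blacktriangleright$ and $\triangleleft_a,\triangleright_a$ for $a\in D$. Thus $|\Sigma|=6b+8$. Interior sites carry $\mathbb R^\Sigma$, and the two end sites carry $\mathbb R^2\otimes\mathbb R^\Sigma$.

Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$, let $p$ be a unit vector, and put $q=Jp$. A *word* is a triple $y=(u;s;u')$ with $u,u'\in\{p,q\}$ and a *tape* $s\in\Sigma^d$. The words index an orthonormal product basis $e_y$, and we write $X_y=\langle X,e_y\rangle$. We abbreviate $(p;s;p)$ to $s$. Put
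$$z=\square^d,\qquad z'=(q;\square^d;q),\qquad B=e_z+e_{z'}.$$
The tensor $B$ does not depend on $p$, and neither will $E$. We choose $p$ in section 3.3 according to the initial guess.

We now define a tree $S$ of words with root $z$. For a digit string $x$ of length $0\le|x|\le m$ with reversal $\bar x$, define the *node*
$$N(x)=\#\,x\,{\circ}^{d-1-2|x|}\,\bar x.$$
Each node is reached along a path of *guides*. A guide carries one head, whose site is denoted by $j$.

- From $z$ to $N(\emptyset)$, the guides are
$$\square^{j-1}{\blacktriangleleft}\,{\circ}^{d-j},\qquad j=d-1,\dots,2.$$
- From $N(x)$ to $N(xa)$, with $\ell=|xa|$ odd, they are
$$\#\,xa\,{\circ}^{j-\ell-2}\,{\triangleright_a}\,{\circ}^{d-\ell+1-j}\,\bar x,\qquad j=\ell+2,\dots,d-\ell.$$
- From $N(x)$ to $N(xa)$, with $\ell=|xa|$ even, they are
$$\#\,x\,{\circ}^{j-\ell-1}\,{\triangleleft_a}\,{\circ}^{d-\ell-j}\,a\bar x,\qquad j=d-\ell,\dots,\ell+2.$$

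The guides of such a path, together with its last word, form a *pass*. The last word is the *target* of the pass, and the *level* of the pass with target $N(x)$ is $|x|$. The word from which the path starts is the *source* $\pi(y)$ of each word $y$ of the pass. We write $h$ for the first guide of level 0.

Finally, we attach to $N(0^m)$ the path of *exit words* $F_{m+1},\dots,F_2,G_2,\dots,G_{d-1}$, where
$$F_j=\#\,0^{j-2}{\blacktriangleleft}\,0^{d-j},\qquad G_j=(q;\,\square^{j-1}{\blacktriangleright}\,0^{d-j};\,p).$$
Their source is defined to be $h$.

Each edge of $S$ changes exactly two neighboring sites $i,i+1$. We call $i$ its *label*, and also the label of the word that the edge enters. A pass of level $\ell$ has the labels $\ell+1,\dots,d-\ell$, in increasing order for odd $\ell$ and in decreasing order for even $\ell$. The exit path has the labels $m+1,m,\dots,1,2,\dots,d-2$. In particular,
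$$\text{labels of edges with a common word differ by at most one.}\tag{3.1}$$

A bond divides each word into a left and a right part, which index a row and a column of the unfolding.

**Lemma 3.1.** *Two words of $S$ have the same left part at bond $i$ if and only if they are joined by edges with labels greater than $i$. They have the same right part if and only if they are joined by edges with labels less than $i$.*

*Proof.* Only the "only if" statements need proof. A part that contains a head determines the word. So does a part containing a run of letters $\circ$ with digits on both sides, since such a run occurs only in a node. The table lists all other parts. Here $s\ge1$, and the left end vector is $p$ unless stated otherwise.

| Side | Part | Words with this part |
|---|---|---|
| left | $\square^i$ | $z$ and the guides of level 0 with $j>i$ |
| left | $(q;\square^i)$ | $G_j$ with $j>i$ |
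| left | $\#x\,{\circ}^s$ | $N(x)$ and, if $x$ has odd length, the guides into and out of $N(x)$ with $j>i$ |
| left | $\#x$ | the word of label $i$ that completes this prefix, and its descendants reached without another label $i$ |
| right | $\square^{d-i}$ | $z$ |
| right | ${\circ}^s\bar x$ | $N(x)$ and, if $x$ has even length, the guides into and out of $N(x)$ with $j\le i$ |
| right | $\bar x$, if $d-i\le m$ | the word of label $i$ that completes this suffix, and its descendants reached without another label $i$ |
| right | $0^{d-i}$, if $d-i>m$ | $F_j$ and $G_j$ with $j\le i$ |

By the label sequences given above, the words in each of the first four rows are joined by labels greater than $i$, and those in each of the last four by labels less than $i$. ∎

The *blocks* at bond $i$ are the components of $S$ after deletion of the edges with label $i$. By Lemma 3.1, different blocks share neither a row nor a column. By (3.1), the labels within a block are all greater than $i$ or all less than $i$. A block thus occupies a single row or a single column.

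Write $X_Z$ for the restriction of $X$ to a set $Z$ of words. We conclude that *the nonzero singular values of a tensor $X$ supported in $S$ are the nonzero norms $\|X_Z\|$ of its blocks.* A truncation with $\sigma_r>\sigma_{r+1}$ keeps the $r$ largest blocks and discards the others.

### 3.2. The operator

Put $\delta=\varepsilon/20$, $\beta=\delta/\sqrt{3b}$, and $\gamma=\delta/\sqrt d$. Let $\Omega$ be the open box of parameters
$$0<w_0<\delta/2,\qquad0<w_{\ell,a}<\beta\quad(1\le\ell\le m,\ a\in D),\qquad0<g_j<\gamma\quad(2\le j\le d-1).$$
Each $y\in S\setminus\{z\}$ receives a weight $w_y$. The node $N(\emptyset)$ has weight $w_0$, and a node $N(xa)$ of level $\ell$ has weight $w_{\ell,a}$. A guide with its head at site $j$ has $g_j$ times the weight of its target. Exit words have weight $\gamma$. Then
$$\sum_jg_j^2\le\delta^2,\qquad\sum_{y:\,\pi(y)=f}w_y^2\le\delta^2\quad\text{if $f$ is $z$ or a node.}\tag{3.2}$$

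We want $E$ to couple each word to its source with this weight.

*Levels $1,\dots,m$.* Define an operator $T$ on tapes, acting as the identity on the two factors $\mathbb R^2$. Consider a tape $\#\,x\,{\circ}^k\,x'$ with arbitrary digit strings $x,x'$, where $k\ge3$ and $\ell=|x|+1\le m$. Call ${\circ}^k$ its gap. The operator $T$ maps this tape to the weighted sum, over $a\in D$, of the following tapes:

- $a$ is written at both ends of the gap, with weight $w_{\ell,a}$;
- for odd $\ell$, $a$ is written at the left end of the gap and $\triangleright_a$ at an interior site $j$ of the gap, with weight $w_{\ell,a}g_j$;
- for even $\ell$, $a$ is written at the right end of the gap and $\triangleleft_a$ at an interior site $j$ of the gap, with weight $w_{\ell,a}g_j$.

All other tapes are mapped to zero. Each resulting tape determines the original one, so the columns of $T$ have disjoint supports and $\|T\|\le\delta$. With $\Pi$ the projector onto tapes beginning with $\#$, put
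$$E_0=T+T^T-2\delta\Pi.$$
Then $E_0$ is negative semidefinite, has norm at most $4\delta$, and annihilates all tapes beginning with $\square$.

*Level 0 and the exit.* Let $\varphi_0,\varphi_1,\varphi_2$ be the weighted sums of the tapes of the pass of level 0, of the $F_j$, and of the $G_j$. Each has norm at most $\delta$. Define
$$C=(I\otimes I-J\otimes J)\otimes\varphi_0e_z^T+(I\otimes I)\otimes\varphi_1e_h^T+(J\otimes I)\otimes\varphi_2e_h^T.$$
In this formula, the factors in parentheses act on the two copies of $\mathbb R^2$, and $e_z,e_h$ stand for the tapes alone. Let $C^\Gamma$ be obtained from $C$ by transposing only at site $d$, and set
$$E=E_0+(C-C^\Gamma)+(C-C^\Gamma)^T.$$

**Lemma 3.2.** *For all parameters in $\Omega$, we have $\|E\|\le\varepsilon$ and $EB=0$, and $A$ and $H$ have TT rank at most $24b+54$. The only nonzero entries of $E$ between words of $S$ are*
$$E_{y,\pi(y)}=E_{\pi(y),y}=w_y,\qquad E_{y,y}=-c_y,\tag{3.3}$$
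*where $c_y=2\delta$ if $y$ begins with $\#$ and $c_y=0$ otherwise. For $y\in S$, the entries of $Ee_y$ outside $S$ lie at words $(q;s;q)$, where $s$ is the tape of $z$ or of a word of level 0.*

*Proof.* Estimating term by term gives $\|C\|,\|C^\Gamma\|\le4\delta$. Hence $\|E\|\le20\delta=\varepsilon$.

The operator $C^\Gamma$ and its transpose involve only the tapes $\square^{d-1}{\circ}$ and $\square^{d-2}{\blacktriangleleft}\,0$, the tapes of level 0 with last letter changed to $\square$, and the exit tapes with last letter changed to $\circ$. None of these occurs in $S$. The statements about the entries, and $EB=0$, now follow from the definitions and from
$$(I\otimes I-J\otimes J)(p\otimes p)=p\otimes p-q\otimes q=-(I\otimes I-J\otimes J)(q\otimes q).$$

Fix a bond $i$. The terms of $T$ whose gap lies entirely to its left have a common right factor, namely the projector onto digit strings. They sum to one Kronecker product. The same holds, with a common left factor, for gaps entirely to its right.

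For gaps containing both $i$ and $i+1$, fix $a$ and one of the three types of term. Split the first type according to whether the gap begins at site $i$. Split the other two according to the side on which the head is written. Each resulting sum is one Kronecker product. Thus $T$ has rank at most $2+6(2b+1)=12b+8$.

Each $\varphi_k$ is supported on one row and one column of the unfolding and so has rank at most 2. Therefore $C$ and $C^\Gamma$ have rank at most 8, and $E$ has rank at most $24b+49$. The operators $I$ and $BB^T$ add at most 5. ∎

### 3.3. The first half sweep

The term $C^\Gamma$ makes the course of the iteration independent of the initial guess.

**Lemma 3.3.** *Let $v_1\otimes\cdots\otimes v_d$ be an initial guess as in Theorem 2.2, and let $p\in\mathbb R^2$ be the normalized $\square$-component of $v_d$. For both problems, the first $d-2$ micro-steps produce the left spaces $\mathcal L_1,\dots,\mathcal L_{d-2}$ of $e_z$. Their iterates vanish at $z'$.*

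*Proof.* The condition on the initial guess says that $v_3,\dots,v_d$ have nonzero $\square$-components. Suppose that the claim holds before step $i\le d-2$. Then $PB$ is a nonzero multiple of
$$(p\otimes e_\square)\otimes e_\square^{\otimes i}\otimes v_{i+2}\otimes\cdots\otimes v_d.$$
Every tensor in $V$ has the last factor $v_d$. Since $v_d^TXv_d=v_d^TX^Tv_d$ for every matrix $X$, we have $P(C-C^\Gamma)P=0$. So $PEP=PE_0P$ is negative semidefinite and annihilates $PB$. It follows that $PB$ solves the linear micro-problem and, up to scaling, is the unique minimizer of the Rayleigh quotient of $H$ on $V$. It has rank one and is not changed by truncation. ∎

We fix this $p$ from now on. The right spaces stored during these steps are overwritten before they are used. We may therefore regard the first $d-2$ iterates as equal to $e_z$, and we consider only the subsequent steps.

## 4. Analysis of the micro-steps

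We show that the iterates stay supported in $S$ (section 4.1), estimate their entries (section 4.2), and compare their singular values (section 4.3).

### 4.1. The micro-equations

At a step at bond $i$, let $U'$ and $U''$ be the iterates most recently computed at bonds $i-1$ and $i+1$, with supports $Y'$ and $Y''$. They determine $\mathcal L_{i-1}$ and $\mathcal R_{i+1}$. Conditions on $U'$ are omitted for $i=1$, and those on $U''$ for $i=d-1$.

Let $M$ be the set of words of $S$ at which some tensor of $V$ is nonzero. Call a subset of $S$ *closed* if it is nonempty and contains, with each word, the path from $z$ to that word.

**Lemma 4.1.** *Let $U'$ and $U''$ be nonnegative and supported in $S$.*

(a) *The space $V$ is the sum of a space $V_S$ supported in $S$ and a space supported outside $S$. The space $V_S$ has a basis of nonnegative vectors whose supports, called cells, partition $M$. Each basis vector is some $e_y$, the restriction of $U'$ to a block at bond $i-1$, or the restriction of $U''$ to a block at bond $i+1$.*

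(b) *Each cell lies in one block at bond $i$. A word of $M$ incident with an edge of label $i$ forms a cell by itself. For $i\le d-2$, the cell of $z$ is the intersection of $Y''$ with the block of $z$ at bond $i+1$.*

(c) *If $Y'$ and $Y''$ are closed, then $y\in M$ if and only if, on the path from $z$ to $y$, all words with label less than $i$ lie in $Y'$ and all words with label greater than $i$ lie in $Y''$. In particular, $M$ is closed.*

*Proof.* The space $\mathcal L_{i-1}$ has a basis with disjoint supports, with one vector for each block at bond $i-1$ that meets $Y'$. We take a coordinate vector unless the block occupies a single column and contains several words of $Y'$. In that case we take the column of $U'$. Choose a basis of $\mathcal R_{i+1}$ in the same way. The products $v'\otimes e_a\otimes e_{a'}\otimes v''$ of these vectors with the coordinate vectors at sites $i,i+1$ form a basis of $V$ with disjoint supports.

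Consider a product that is nonzero at some $y\in S$. If $v'$ is not a coordinate vector, then $y$ belongs to its block and is incident with an edge of label less than $i-1$. The block of $y$ at bond $i+1$ contains this edge and so occupies a single column. Hence $v''$ is a coordinate vector, and the product is the restriction of $U'$ to the block of $v'$. The case in which $v''$ is not a coordinate vector is symmetric. In the remaining case, the product is $e_y$. This proves (a).

We have also shown that a cell with several words lies in a subtree whose labels are all less than $i-1$ or all greater than $i+1$. With (3.1), this gives the first two statements of (b). The third holds because the block of $z$ always occupies a single row.

For (c), note that $y\in M$ exactly when its left part at bond $i-1$ occurs in $Y'$ and its right part at bond $i+1$ occurs in $Y''$. By Lemma 3.1, the words with this left part form a subtree. Its top word is the last word with label less than $i$ on the path to $y$, or $z$ if there is none. A closed set meets a subtree exactly when it contains its top word. The right part is treated in the same way. ∎

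Assume in addition that
$$i\le d-2\qquad\text{or}\qquad Y'\text{ contains no exit word.}\tag{4.1}$$
All words of $S$ have the right end vector $p$, and only exit words can have the left end vector $q$. Under (4.1), therefore, $V$ vanishes at all words $(q;s;q)$. By Lemma 3.2, $PE$ maps $V_S$ into itself, and $PB=Pe_z\in V_S$.

We need an estimate on subtrees. Let $Z$ be a subtree of $S$ without exit words, and let $Z^\circ$ be the set of its words that have no source in $Z$. If $z\in Z$, then $Z^\circ=\{z\}$. Otherwise, $Z^\circ$ consists of the words of $Z$ in the pass of its top word. If $0\le X_y\le3w_yX_{\pi(y)}$ for $y\in Z\setminus Z^\circ$, then (3.2) gives
$$(1-9\delta^2)\|X_Z\|^2\le\|X_{Z^\circ}\|^2.\tag{4.2}$$

**Lemma 4.2.** *In the situation of Lemma 4.1, assume (4.1), and let the basis vector of the cell of $z$ satisfy the hypothesis of (4.2). Then, after scaling in the eigenvalue case, $W\in V_S$ and*
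$$\langle v,(\mu I-E)W\rangle=v_z\qquad\text{for all }v\in V_S,\tag{4.3}$$
*where $|\mu-1|\le2\varepsilon$. Moreover, $W\ge0$ and $W_z\ge0.9\|W\|$. If $M$ is closed, then $W$ is positive on $M$.*

*Proof.* By (4.2), $1-9\delta^2\le\|PB\|^2\le1$. For the linear system, put $\mu=1$. For the eigenvalue problem, let $\mu$ be the largest eigenvalue of $P(BB^T+E)P$. It lies within $\varepsilon$ of $\|PB\|^2$. It is simple, because all other eigenvalues are at most $\varepsilon$. In both cases, we may take $W=(\mu I-PEP)^{-1}PB\in V_S$, which gives (4.3).

In the basis of Lemma 4.1(a), the matrix of (4.3) is positive definite with nonpositive off-diagonal entries. Its inverse is therefore nonnegative. If $M$ is closed, every word of $M$ is coupled to $z$ through its successive sources. The matrix is then irreducible, and its inverse is positive. Finally,
$$W_z\ge(\mu-\varepsilon)\|W\|^2\ge\frac{\mu-\varepsilon}{\mu+\varepsilon}\,\|PB\|\,\|W\|\ge0.9\|W\|.\qquad∎$$

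### 4.2. The size of the entries

For the moment, we allow more general truncations than the SVD. Call a micro-step *regular* if the following two conditions hold.

- Neither its set $M$ nor that of an earlier step contains an exit word.
- Every earlier iterate was obtained by restricting $W$ to a closed set that is the intersection of $M$ with a union of blocks at the bond of that step.

In a regular step, $M$ is closed and all cells are subtrees. We measure the entries by the *ratios*
$$\rho_y=\frac{W_y}{w_yW_{\pi(y)}},\qquad y\in M\setminus\{z\}.$$

**Lemma 4.3.** *For all parameters in $\Omega$, Lemma 4.2 applies to every regular step, and the following hold.*

(a) *Every node in $M$ has ratio in $[3/4,4/3]$.*

(b) *Every guide in $M$ that does not share a cell with its target has ratio in $[3/4,4/3]$. Within a pass, the guides that share a cell with neither source nor target have a common ratio.*

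(c) *If a guide and its target both lie in $M$, the quotient of their ratios lies in $[1/2,2]$.*

*In particular, all ratios lie in $[3/8,8/3]$.*

*Proof.* We use induction over the steps. A cell $Z$ with several words carries the restriction of an earlier micro-solution to a block, and by Lemma 4.1(b) it is a union of cells of that earlier step. The restriction $W_Z$ is a multiple of this vector. The ratios on $Z\setminus Z^\circ$ are therefore inherited, and so are the quotients of ratios within a pass. In particular, Lemma 4.2 applies, and (4.2) holds for $W$ on each cell. It remains to examine $Z^\circ$ for the cells with $z\notin Z$. Let $f$ be the common source of the words of $Z^\circ$.

Suppose first that $Z^\circ$ contains no node. Then $Z=Z^\circ$ consists of guides of one pass. They have a common ratio $\rho$, trivially if $|Z|=1$ and otherwise by (b) for the earlier step. No guide is the source of a word in $M$. So (3.3) and (4.3) give $\rho=1/(\mu+c_y)$. This number lies in $[3/4,4/3]$ and is the same for all guides of the pass. Any other guide covered by (b) shares a cell with its source. It did not share a cell with its target in the earlier step either, so it inherits the bound. This proves (b).

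Now suppose that $Z^\circ$ contains a node $N$. Let $Q$ be the set of descendants of $N$ in $M\setminus Z$. Since cells are subtrees, $Q$ is a union of cells, and within $M$ it is coupled only to $Q\cup Z$. Testing (4.3) with $W_Q$ gives $(\mu-\varepsilon)\|W_Q\|\le\varepsilon\|W_Z\|$, so $\|W_Q\|\le\|W_Z\|$. Testing with $W_Z$ gives
$$W_f\sum_{y\in Z^\circ}w_yW_y=\mu\|W_Z\|^2-\langle W_Z,E(W_Z+W_Q)\rangle=(\mu+\xi)\|W_Z\|^2,\qquad|\xi|\le2\varepsilon.$$
By the inherited statement (c), a guide in $Z^\circ$ with its head at site $j$ has the entry $s_jg_jW_N$, where $s_j\in[1/2,2]$. Consequently,
$$\rho_N=\frac{1+\sum_js_jg_j^2}{\mu+\xi}\cdot\frac{W_N^2}{\|W_Z\|^2},\qquad1\le\frac{\|W_Z\|^2}{W_N^2}\le\frac{1+4\delta^2}{1-9\delta^2}.$$
Since $|\mu+\xi-1|\le0.04$ and $\delta\le1/2000$, this proves (a).

Statement (c) is inherited if the guide and its target share a cell. Otherwise, it follows from (a) and (b). ∎

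### 4.3. The order of the singular values

We now fix the parameters. We require $w_0\in(\delta/4,\delta/2)$, $g_j\in(\gamma/2,\gamma)$, and
$$w_{\ell,a}\in\begin{cases}(\beta/2,\ \beta),&a>0,\\(\beta/64,\ \beta/32),&a=0,\\(\beta/2048,\ \beta/1024),&a<0.\end{cases}\tag{4.4}$$
The positive digits will force large ranks. The negative digits will absorb the error allowed by the tolerance rule.

**Lemma 4.4.** *For almost all parameters in $\Omega$, the following holds for both problems, all initial guesses of Theorem 2.2, and all choices of truncation ranks. Until $M$ first contains an exit word, every MALS step is regular, the nonzero singular values of $W^{(i)}$ are distinct, and the iterate has closed support.*

*Proof.* Fix one of the two problems and a finite sequence of regular steps, specified by the sets that are kept. The sets $M$ and the cells do not depend on the parameters. By induction and (4.3), the entries of $W$ are real analytic functions on $\Omega$. In the eigenvalue case, this uses the simplicity of $\mu$. By (3.3), these functions do not depend on $p$.

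For $y\in M$, let $\omega_y$ be the product of the weights of $y$ and of its successive sources other than $z$, with $\omega_z=1$. These are distinct monomials in the parameters. By Lemma 4.3, $W_y/(\omega_yW_z)$ is bounded above and away from zero, uniformly on $\Omega$.

Let the parameters be powers of $t$ with positive, rationally independent exponents, and let $t\to0$. The norms of two different blocks meeting $M$ then have different orders in $t$. So the difference of their squares is a nonzero analytic function, and it vanishes only on a null set. We exclude these null sets for the countably many finite sequences and pairs of blocks.

For the remaining parameters, an SVD truncation in a regular step keeps whole blocks. We must show that the kept set is closed. Let $Z$ be the nonempty intersection of $M$ with a block not containing $z$, and let $f$ be the source of its top word. That word has label $i$, and a pass uses each label only once. Hence $f$ lies in the block immediately above $Z$ in the tree. By (3.2), (4.2), and Lemma 4.3,
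$$\|W_Z\|\le3\delta(1-9\delta^2)^{-1/2}W_f<W_f.$$
A block is thus kept only if the block above it is kept. Induction over the steps completes the proof. ∎

Fix parameters in the required ranges for which Lemma 4.4 holds. For $x\in D^m$, write
$$z=y_0(x),\ y_1(x),\ \dots,\ y_L(x)=N(x)$$
for the path to $N(x)$. Its length and its labels do not depend on $x$. We abbreviate $y_k(0^m)$ to $y_k(0)$.

**Lemma 4.5.** *Let $x,x'\in D^m$ satisfy $w_{\ell,x_\ell}\le w_{\ell,x'_\ell}/16$ for all $\ell$. Consider a regular MALS step in which $y_k(x)\in M$ implies $y_k(x')\in M$ for all $k$. If the truncation keeps $y_k(x)$, then it keeps $y_k(x')$.*

*Proof.* The blocks of the two words have top words $y_{k_0}(x)$ and $y_{k_0}(x')$ with the same index $k_0$. If this is $z$ or a word of level 0, the blocks coincide.

Otherwise, the top words belong to passes of some level $\ell\ge1$. By Lemma 4.3, corresponding words $y,y'\in M$ of these passes satisfy
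$$\frac{W_y}{W_{y'}}\le16^{-\ell}\Big(\frac{16}9\Big)^{\ell-1}\frac{64}9\le\frac49.$$
Let $Z$ and $Z'$ be the intersections of the two blocks with $M$. Every word of $Z^\circ$ has its counterpart in $Z'$. So (4.2) gives
$$\|W_Z\|\le\tfrac49(1-9\delta^2)^{-1/2}\|W_{Z'}\|<\|W_{Z'}\|.\qquad∎$$

## 5. Necessity and sufficiency of large ranks

We now prove the two parts of Theorem 2.2. The assertions about $B$, $E$, $A$, and $H$ were established in section 3.

### 5.1. Proof of part (a)

Let $x\in\{1,\dots,b\}^m$. We claim that every iterate of a regular step satisfies
$$y_k(0)\in\operatorname{supp}U\quad\Longrightarrow\quad y_k(x)\in\operatorname{supp}U\qquad\text{for all }k.\tag{5.1}$$
This holds for $e_z$. If it holds for $U'$ and $U''$, then Lemma 4.1(c) gives the same implication for $M$, since the two paths have the same labels. Lemma 4.5 and (4.4) then give it for the new iterate.

The first $d-2$ iterates and those of all regular steps vanish at $z'$. Their angle with the line spanned by $B=e_z+e_{z'}$ is therefore at least $\pi/4$. If a smaller angle is reached, then by Lemma 4.4 there is a first step, no later than that iterate, at which $M$ contains an exit word.

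At this step, $Y'$ and $Y''$ are closed and contain no exit word. By Lemma 4.1(c), $M$ contains $F_{m+1}$, and the bond of the step is the label of this word, namely $m+1$.

Let $y_k(0)$ be the word of label $m+2$ in the pass of level $m$. It lies on the path to $F_{m+1}$, so Lemma 4.1(c) gives $y_k(0)\in Y''$. By (5.1), $Y''$ contains $y_k(x)$ for all $x\in\{1,\dots,b\}^m$. These are $b^m$ distinct words of label $m+2$, and so they lie in distinct blocks at bond $m+2$. Hence the earlier iterate $U''$ has rank at least $b^m$ at that bond. ∎

### 5.2. Proof of part (b)

We first show that the tolerance rule reaches the exit, and then follow the exit path.

*Reaching the exit.* Say that a word is *discarded* if it lies in $M$ but not in the support of the new iterate. A word in that support lies in the next set $M$. By Lemma 4.1(c), a word can enter $M$ for the first time only at the bond given by its label. It does enter at such a step if its predecessor lies in $M$.

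Consequently, as long as no $y_k(0)$ is discarded, the pass of level $\ell$ on this path is completed in half sweep $\ell+2$. The word $F_{m+1}$ then first enters $M$ during a leftward half sweep, which has number $m+2$ for even $m$ and $m+3$ for odd $m$. Fewer than $d^2$ steps precede this event.

Call a string $x\in\{-b,\dots,-1\}^m$ *lost* once some $y_k(x)$ has been discarded. Suppose that some regular step is the first to discard a word $y_k(0)$. For a string $x$ that is not yet lost, neither path has lost a word before this step. Induction with Lemma 4.1(c) then shows that $y_l(x)\in M$ if and only if $y_l(0)\in M$, for all $l$. By Lemma 4.5, $y_k(x)$ is discarded as well. Thus all $b^m$ strings would be lost within $d^2$ steps.

On the other hand, let $y\in M$ be a word of level $\ell$ on the path of such a string. Lemmas 4.2 and 4.3 give
$$W_y\ge\frac38\Big(\frac34\Big)^\ell\,\frac\delta4\,\frac\gamma2\Big(\frac\beta{2048}\Big)^\ell\cdot0.9\|W\|\ge\theta\,b^{-\ell/2}\|W\|,$$
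where
$$\theta=10^{-4}\varepsilon^2d^{-1/2}(10^{-5}\varepsilon)^m.$$
The word $y$ lies on the paths of a fraction $b^{-\ell}$ of the strings. The squares of the entries discarded in one step sum to at most $\tau^2\|W\|^2$. So one step loses at most a fraction $\tau^2/\theta^2$ of the strings. Since
$$d\tau/\theta\le d^{3/2}10^{-m-8}<1,$$
they cannot all be lost within $d^2$ steps. Hence no $y_k(0)$ is discarded in a regular step, and the exit is reached as scheduled. In particular, all iterates of regular steps contain $z$ and $h=y_1(0)$ in their support.

*Following the exit.* Beginning with the step at which $F_{m+1}$ enters $M$, MALS visits the bonds
$$m+1,\ m,\ \dots,\ 1,\ 2,\ \dots,\ d-2.$$
These are the labels of the exit words, in order. We show by induction that each of these steps has the following properties.

1. The iterate is nonnegative and supported in $S$.
2. Its support contains $z$, $h$, and the exit word corresponding to the step.
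3. We have $\rho_h\ge3/8$. If $i\le d-3$, all guides of $M$ in the block of $z$ have ratio at most 3.

The iterate $U''$ comes from a regular step or from one of the present steps at a bond at most $m+1\le d-3$. By Lemma 4.1(b), together with Lemma 4.3 or property 3, the hypothesis of Lemma 4.2 holds. The tolerance rule does not split equal singular values, so it keeps whole blocks. This gives property 1.

Let $i\le d-3$. The cell of $z$ contains $h$, and its ratios are inherited from $U''$. The only other word of $M$ that can lie in the block of $z$ is the guide of level 0 with its head at site $i+1$. It forms a cell by itself and is not a source, so its ratio is $1/\mu$.

If $i=d-2$, then $h$ lies in $M$ by property 2 for the previous step, and it forms a cell by itself. Equation (4.3) and $W\ge0$ give $\mu W_h\ge w_hW_z$. This proves property 3 in both cases.

The words $z$ and $h$ lie in the same block, which is kept because $W_z>\tau\|W\|$. Let $y$ be the exit word corresponding to the step. It lies in $M$. For the first step this holds by definition. For later steps it holds because $y$ differs from its predecessor, which lies in $M$, only at sites $i$ and $i+1$. By Lemma 4.1(b), $y$ forms a cell by itself, and so
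$$W_y=\frac{\gamma W_h}{\mu+c_y}\ge\frac{\gamma}{1.1}\cdot\frac38\cdot\frac\delta4\cdot\frac\gamma2\cdot0.9\|W\|\ge\frac{10^{-6}\varepsilon^3}{d}\|W\|>\tau\|W\|.$$
Its block is therefore kept. This proves property 2.

After the step at bond $d-2$, the support of the iterate contains $z$ and $G_{d-1}$. Their blocks occupy the single rows $(p;\square^{d-2})$ and $(q;\square^{d-2})$. Both coordinate vectors thus lie in $\mathcal L_{d-2}$. At the next step, which is at bond $d-1$, we therefore have $B\in V$.

It follows that $W=B$, up to scaling in the eigenvalue case. Its two nonzero singular values are equal and are both kept. This step ends half sweep $m+3$ or $m+4$. ∎

## 6. Conclusion and outlook

The growth of intermediate ranks observed in [13] cannot in general be removed by a better choice of truncation ranks. On the problems constructed here, MALS succeeds in a number of sweeps linear in $d$, but every successful run from an admissible rank-one guess needs an exponential rank. This happens although the operator is arbitrarily close to the identity, for which no excess rank occurs at all. In the parameter range of Corollary 2.3, the elementary polynomial bound has the correct exponent even when the solution has rank 2.

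A general guarantee for rank capping must therefore restrict the operator or the initial guess, or change the algorithm. Our operator is not of nearest neighbor or Laplace type, and better rank estimates are available for such operators [10]. The theorem does not cover the greedy variant (b) of [13, section 3.2], inexact inner solvers, or enrichment by residuals or random vectors. Nor does it address rounding errors, which may act as an unintended enrichment.

It remains open whether a comparable barrier exists for nearest neighbor operators, and how the required rank depends on the tolerance when the condition number is large.
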